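# Does far-sighted sharing secure the grand coalition? A five-player threshold and the role of small externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of nested binding agreements of Heitzig (2026), the signatories of an agreement may share its surplus in long-term rather than per-period payoffs. Under this far-sighted rule and unanimous termination, sufficiently patient players are known to form the grand coalition, provided that positive transition probabilities are bounded below and the endogenous transfers grow more slowly than $1/(1-\delta)$. We ask how far this guarantee can be improved, assuming unanimous termination and equal shares throughout.

We prove that transfers never grow faster than $1/(1-\delta)$, and that the growth hypothesis can be dropped for at most four players. For five players it cannot: we construct one game and one process that is an equilibrium for all $\delta$ near one and never forms the grand coalition from the non-cooperative state. Without externalities, every equilibrium reaches the grand coalition at every $\delta$, but this property is fragile. With eleven or more players there are games arbitrarily close to pure bargaining in which, for all $\delta$ near one, some equilibrium cycles for ever with probability close to one. That equilibrium uses small transition probabilities off its cycle. In the same games, every equilibrium under per-period sharing reaches the grand coalition.

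## 1 Introduction

### 1.1 The question

Heitzig (2026), cited below as [H], studies players who sign and terminate nested agreements, and asks whether they *arrive* at an agreement among all of them. Two sharing rules are compared there. *Myopic* sharing divides an agreement's effect on per-period payoffs. *Far-sighted* sharing divides its effect on discounted long-term payoffs.

Under unanimous termination each rule comes with a guarantee.

- Myopic sharing gives arrival at every discount factor $\delta$ if each player's per-period payoff is higher at every grand state than at every other state [H, Theorems 4.2 and 5.6].
- Far-sighted sharing gives arrival for $\delta$ near one if positive transition probabilities are bounded below and per-period payoffs are $o(1/(1-\delta))$ [H, Corollary 7.5].

The second guarantee is one of the grounds on which [H] recommends the far-sighted rule. Its growth hypothesis concerns transfers that are determined in equilibrium, and whether it can be removed is open problem (3) of [H]. We find the least number of players for which it cannot be removed. We also show that the first guarantee has no far-sighted counterpart.

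### 1.2 Related models

*Dynamic processes.* The framework goes back to Konishi and Ray (2003), and the state space to Heitzig and Kornek (2018). The closest earlier example is the four-player cycle in [H, Section 6.3], which has a far-sighted version under unilateral termination. It rests on an earlier notion of profitability and is not an equilibrium under the present axioms [H, Theorem 6.6]. We borrow its pattern of two alternating pairs in Section 5.2.

*Renegotiable agreements.* Efficiency without externalities is familiar from Seidmann and Winter (1998), Okada (2000) and Hyndman and Ray (2007), and Theorem 4.1 adapts their monotonicity idea. With externalities, Gomes and Jehiel (2005) obtain inefficient cycles, and Hyndman and Ray find efficiency for three players and failure for four. Transfers in those two papers are bargained over. Here a sharing rule fixes them, and the rule itself causes the failure.

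Our constructions choose continuation values first and then support them, in the spirit of Abreu, Pearce and Stacchetti (1990).

### 1.3 The story in outline

Far-sighted sharing makes the grand coalition better for everybody than the current state. However, a player compares a proposal with what she expects *next*.

Inside a standing agreement these two benchmarks can be far apart. The division among the members follows their disagreement point, which shifts whenever outsiders move. A member who expects a favourable shift therefore vetoes the grand coalition. With five players one can arrange that somebody is always in this position, and with four one cannot.

Near pure bargaining one might expect all disagreement points to be nearly equal. But under far-sighted sharing they are continuation values, and large differences between them can sustain themselves. Tiny externalities then suffice to keep the disagreement point shifting.

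### 1.4 A map of the results

All rows of the table assume far-sighted sharing, equal shares and unanimous termination.

| Result | Statement | Players | $\delta$ | Conditions |
|---|---|---|---|---|
| Prop. 3.3 | transfers are $O(1/(1-\delta))$ | any | all | none |
| Thm 4.1 | arrival | any | all | no externalities |
| Thm 4.2 | arrival | $n\le4$ | large | probabilities bounded below |
| Thm 5.1 | arrival can fail | $n=5$ | large | one game, one process independent of $\delta$ |
| Thm 5.2 | arrival can fail | $n\ge11$ | large | some games arbitrarily near pure bargaining; small probabilities off the cycle |

## 2 The model

### 2.1 States and moves

Let $N$ be a set of $n\ge2$ players. A *state* $x$ is a family of subsets of $N$, called *agreements*, each with at least two members and any two nested or disjoint. The maximal agreements and the uncovered singletons are the *blocks* of $x$. They form a partition $P(x)$. The state is *grand* if $N\in x$. We write $AB$ for $\{A,B\}$.

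A move has a *target* state and a *relevant set* of players.

- A *merge* adds the union $K$ of two or more blocks. Its relevant set is $K$. The case $K=N$ is *merge-all*.
- A *termination* deletes an agreement and all agreements containing it. Its relevant set is the block containing that agreement. This is unanimous termination.
- The *stay* of player $i$ has target $x$ and relevant set $\{i\}$.

Merges and terminations are the *moving* moves.

### 2.2 Payoffs and sharing

A *game* is a partition function $v(K;P)$, defined for partitions $P$ of $N$ and $K\in P$. Put
$$\|v\|=\max|v(K;P)|,\qquad V(x)=\sum_{K\in P(x)}v(K;P(x)),\qquad V^*=v(N;\{N\}).$$
We assume that $\gamma:=V^*-\max_{x\text{ non-grand}}V(x)$ is positive.

Per-period payoffs $\pi_i(x)$, which include transfers, satisfy $\sum_{i\in K}\pi_i(x)=v(K;P(x))$ for every block $K$. A *process* is a stochastic matrix $p$ on the states. For $\delta\in(0,1)$, *evaluations* are defined by
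$$\ell_i(x)=(1-\delta)\pi_i(x)+\delta\,\ell_i^+(x),\qquad \ell_i^+(x)=\sum_y p_{xy}\,\ell_i(y).$$
*Far-sighted sharing* with equal shares [H, Definition 7.1] requires, for every maximal agreement $K$ of $x$, that
$$\ell_i(x)-\ell_i(x\setminus\{K\})\ \text{ is the same for all } i\in K. \tag{1}$$
*Myopic sharing* is the same requirement with $\pi$ in place of $\ell$.

### 2.3 Equilibrium

At $x$, player $i$ ranks targets by $\ell_i$ and breaks ties in favour of $x$. A move with target $y$ and relevant set $R$ is *profitable* if $\ell_i(y)\ge\ell_i^+(x)$ for all $i\in R$. It is *dominated* if some move with relevant set $R'\subseteq R$ has a target that every member of $R'$ ranks strictly above $y$.

Let $\mathcal C(x)$ be the set of profitable undominated moves. A *favourite* is a move that some player, relevant or not, ranks highest in $\mathcal C(x)$. A move is *realised* if its target has positive probability. The axioms of [H] are:

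- **(E1)** Every realised moving move lies in $\mathcal C(x)$.
- **(E2)** If $\mathcal C(x)$ contains a moving move, then $p_{xx}<1$.
- **(E3)** Every favourite is realised.

Unless we say otherwise, an *equilibrium* is a pair $(\pi,p)$ satisfying (1) and (E1)–(E3). In every equilibrium all grand states are absorbing [H, Theorem 4.2]. An equilibrium *arrives* if it reaches a grand state almost surely from every state. Equivalently, it has no closed communicating class of non-grand states.

## 3 Preliminaries

### 3.1 Block values

Write $L_K(x)=\sum_{i\in K}\ell_i(x)$, $W=L_N$ and $\rho=(1-\delta)/\delta$. The numbers $L_K(x)$ with $K\in P(x)$ are the *block values*.

**Lemma 3.1 (Block equations).** *Any assignment of block values extends uniquely to evaluations satisfying (1). These are the evaluations of some feasible $\pi$ under $p$ if and only if, for all $x$ and $K\in P(x)$,*
$$\rho\,\big(L_K(x)-v(K;P(x))\big)=\sum_y p_{xy}\big(L_K(y)-L_K(x)\big). \tag{2}$$

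*Proof.* Rule (1) determines $\ell(x)$ by induction on the number of agreements. The only possible payoffs are then $\pi=(\ell-\delta\ell^+)/(1-\delta)$, and (2) says that their block sums equal $v$. ∎

The equations at $x$ involve only the block values at $x$ and at its successors. Indeed, a termination refines the partition, and a merge into $M$ changes the evaluation of each member of $M$ by $(L_M(y)-L_M(x))/|M|$.

One case recurs. Suppose $x$ moves to a single state $y$ with probability $4/5$ and otherwise stays. With $\lambda=5\rho/4$ and $\theta=1/(1+\lambda)$, equation (2) becomes
$$L_K(y)-L_K(x)=\lambda\big(L_K(x)-v(K;P(x))\big). \tag{3}$$
Equivalently, $L_K(x)=\theta L_K(y)+(1-\theta)v(K;P(x))$.

Call $\ell_i(y)-\ell_i(x)$ the *gain* of $i$ from a move, and $\ell_i^+(x)-\ell_i(x)$ her *expected gain*. A moving move is *improving* if all relevant players gain strictly. We use the following consequences of the definitions without further mention.

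- A moving move escapes domination by stays exactly when it is improving. So a merge and the termination that undoes it are never both realised.
- An improving move with two relevant players is undominated. An improving move that is the only realised moving move at its state is profitable.
- (E3) implies (E2). All three axioms hold at $x$ if $p_{xx}>0$ and the realised moving moves are exactly those in $\mathcal C(x)$.
- Summing (2) shows that $W$ is a discounted average of $V$, so $W(x)<V^*$ at non-grand states.
- Let the grand states be absorbing. Then no termination at a grand state is improving, so the axioms hold there. By (1), merge-all at $x$ gives every player the gain $(V^*-W(x))/n$.

### 3.2 Guarantees and objections

**Lemma 3.2 (Guarantee).** *In an equilibrium, $L_K(x)\ge\min_{P\ni K}v(K;P)$ whenever $K\in P(x)$.*

*Proof.* Let $x$ minimise $L_K$ among the states with block $K$. A realised moving move either leaves $K$ a block or has all of $K$ in its relevant set. In both cases $L_K$ does not fall. So the right side of (2) is non-negative. ∎

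**Proposition 3.3 (Growth of transfers).** *In every equilibrium,*
$$|\ell_i(x)|\le n^2\|v\|\qquad\text{and}\qquad|\pi_i(x)|\le \frac{2n^2\|v\|}{1-\delta}.$$

*Proof.* Apply Lemma 3.2 to the blocks inside and outside a union $U$ of blocks. Since $W\le V^*$, this gives $|L_U(x)|\le n\|v\|$.

Now remove the agreements containing $i$ one at a time, from the top. There are at most $n-1$ of them, and by (1) each removal changes $\ell_i$ by at most $n\|v\|$. At the end $\{i\}$ is a block. This proves the first bound, and the second follows from $\pi=(\ell-\delta\ell^+)/(1-\delta)$. ∎

The next lemma is a one-step form of [H, Lemma 5.2].

**Lemma 3.4 (Objection).** *Let $x$ lie in a closed class of non-grand states of an equilibrium. Then some realised move at $x$ gives some player a gain of at least $\gamma/n$.*

*Proof.* We have $W(x)\le V^*-\gamma$, so merge-all gives everyone at least $\gamma/n$. If merge-all is unprofitable, somebody's expected gain exceeds $\gamma/n$, and the claim follows.

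Otherwise, follow a chain of dominating moves from merge-all. Relevant sets shrink weakly along the chain, and their remaining members strictly improve their ranking. So the chain ends at a move in $\mathcal C(x)$ that gives its relevant players at least $\gamma/n$. The favourite of such a player gives her at least as much, and it is realised by (E3). ∎

## 4 Arrival: when it holds

**Theorem 4.1 (No externalities).** *If $v(K;P)=v(K)$ does not depend on $P$, then every equilibrium arrives, for every $\delta$.*

*Proof.* Suppose $C$ is a closed class of non-grand states, with stationary distribution $\mu$. By Lemma 3.2, $L_K(x)\ge v(K)$ for every block. Summing (2) over blocks and averaging shows that $W$ and $V$ have the same $\mu$-mean. Hence $L_K(x)=v(K)$ for all $x\in C$ and $K\in P(x)$.

By Lemma 3.4 a moving move is realised at $x\in C$. Let $K$ be a block in its relevant set. In (2), the left side and the terms for moves not involving $K$ vanish. The remaining terms are positive, which is a contradiction. ∎

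**Theorem 4.2 (At most four players).** *Let $n\le4$, and let every positive transition probability of an equilibrium be at least $\eta$. If $(1-\delta)/\delta<\eta\gamma/(20\|v\|)$, the equilibrium arrives.*

*Proof.* Suppose $C$ is a closed class of non-grand states. By Lemma 3.4 it has at least two states. The moves among $\emptyset$ and the states consisting of one pair form a star, and no edge is used in both directions. So $C$ contains some other state, and $n=4$.

We claim that at some $x\in C$ the only realised moving move is a termination, and all players outside its relevant set are singletons.

Suppose first that some $x\in C$ has a block $K$ of three players. Then $x$ is entered from $x\setminus\{K\}$, so the move back is not realised. Merge-all is not realised either. The only move left is the termination of a pair inside $K$.

Otherwise $C$ contains a state $\{K,K'\}$ of two disjoint pairs, entered from $\{K\}$, say. It must be left for $x=\{K'\}$. At $x$ the merge forming $K$ is not realised, and the other merges leave $C$. Only the termination of $K'$ remains. This proves the claim.

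By (2) and the bound $|L_K|\le4\|v\|$, this move changes the total of each block of $x$ by at most $5\rho\|v\|/\eta$. All terminating players gain and all others are singletons, so nobody gains more than that amount. Lemma 3.4 now gives $\gamma/4\le5\rho\|v\|/\eta$, contrary to hypothesis. ∎

## 5 Arrival: when it fails

### 5.1 Five players

**Theorem 5.1.** *There are a five-player game, a process $p$ and $\delta_0<1$ with the following properties for every $\delta\in(\delta_0,1)$.*

*(a) The process $p$, with suitable payoffs $\pi$, is an equilibrium.*

*(b) Started at $\emptyset$, it enters a closed class of ten non-grand states in one step.*

*(c) At every state reachable from $\emptyset$, the probability of a transition is the fraction of players who favour it, as in the rule of Heitzig and Kornek (2018).*

*Moreover, $(1-\delta)|\pi_i(x)|\to4$ as $\delta\to1$ for some player $i$ and some state $x$ of the class.*

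Since $p$ does not depend on $\delta$, its positive entries are bounded below. So the growth hypothesis of [H, Corollary 7.5] cannot be dropped, or even weakened from $o(1/(1-\delta))$ to $O(1/(1-\delta))$. By Theorem 4.2, five is the least number of players for which this happens.

*Proof.* **Step 1: the game and the process.** Place $A,B,C,D,E$ on a pentagon. Both the game and the process are invariant under its rotations. Up to rotation there are eleven non-grand partitions, listed below. Each has total payoff zero, and $V^*=\gamma>0$ will be small. The last column will turn out to be the limit of the block values as $(\delta,\gamma)\to(1,0)$.

| Type | Blocks | $v$ | Limit values |
|---|---|---|---|
| 0 | $A,B,C,D,E$ | all $0$ | all $0$ |
| 1 | $AB,C,D,E$ | $5,-5,5,-5$ | $2,-4,6,-4$ |
| 2 | $AB,CD,E$ | $0,5,-5$ | $2,2,-4$ |
| 3 | $ABCD,E$ | $9,-9$ | $9,-9$ |
| 4 | $ABD,CE$ | $14,-14$ | $14,-14$ |
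| 5 | $ABD,C,E$ | all $0$ | $16,-8,-8$ |
| 6 | $AD,CE,B$ | all $0$ | $1,1,-2$ |
| 7 | $AB,CE,D$ | all $0$ | $5,-12,7$ |
| 8 | $AB,CDE$ | $8,-8$ | $5,-5$ if $CE\in x$; otherwise $2,-2$ |
| 9 | $CDE,A,B$ | all $0$ | $3,0,-3$ |
| 10 | $CE,A,B,D$ | all $0$ | $1,0,0,-1$ |

Grand states are absorbing. At $\emptyset$, each of the five sides of the pentagon forms with probability $1/5$. In types 1–4 and 8, the following move has probability $4/5$, and otherwise the process stays.

- Type 1: $a:=\{AB\}$ moves to $b:=\{AB,CD\}$.
- Type 2: $b$ moves to $\{CD\}$, which is a rotation of $a$.
- Types 3 and 4: merge-all.
- Type 8: $DE$ is terminated if it is present, and otherwise $CDE$ is terminated.

The states of types 1 and 2 thus form a closed class of ten states, which gives (b).

In the other types the process moves with a small total probability $\zeta>0$, divided in proportion to the weights below.

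*Types 5, 6 and 9.* Each of the three merges of two blocks is realised. The block $J$ that is left out loses an amount $d_J>0$ in limit value, and the merge has weight $|J|(5-|J|)/d_J$.

*Types 7 and 10.* The realised moves, with the changes they cause in the limit totals of the current blocks, are as follows.

| Type 7 | Change for $AB,CE,D$ | Weight |
|---|---|---|
| terminate $CE$ | $-3,\ 4,\ -1$ | 40 |
| form $ABD$ | $4/3,\ -2,\ 2/3$ | 84 |
| form $ABCE$ | $8,\ 8,\ -16$ | 1 |

| Type 10 | Change for $CE,A,B,D$ | Weight |
|---|---|---|
| form $AB$ | $-13,\ 5/2,\ 5/2,\ 8$ | 2 |
| form $AD$ | $0,\ 1,\ -2,\ 1$ | 7 |
| form $BD$ | $0,\ -2,\ 1,\ 1$ | 10 |
| form $ABD$ | $-15,\ 5,\ 5,\ 5$ | 4 |
| form $ACE$ | $10,\ 5,\ -8,\ -7$ | 4 |
| form $BCE$ | $10,\ -8,\ 5,\ -7$ | 4 |
| form $CDE$ | $2,\ 0,\ -3,\ 1$ | 3 |

In both tables the weighted changes sum to zero for every block. The same holds in types 5, 6 and 9, where the weighted sum for block $K$ is $-|K|(5-|K|)+\sum_{J\ne K}|J||K|=0$.

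**Step 2: the evaluations.** Put $s=5\theta/(2+2\theta^2+\theta^4)$, so that $s\to1$ as $\delta\to1$. Substitution shows that (3) is solved on the closed class by the block values
$$a:\ \big(5-(2+\theta^2)s,\ \ s-5,\ \ s+5,\ \ \theta^2s-5\big),$$
$$b:\ \big(\theta(1+\theta^2)s,\ \ 2s/\theta,\ \ \theta s-5\big).$$
Both rows sum to zero. By rotation invariance, $\ell(\emptyset)=0$ then solves (2) at $\emptyset$. By (1), the individual evaluations satisfy
$$\ell(a)\to(1,1,-4,6,-4),\qquad \ell(b)\to(6,-4,-4,6,-4).$$
Together with (3), this gives the gains along the class:

- At $a$, the gains of $A$ and $B$ tend to $5$ and $-5$. Each of $C,D,E$ gains $(1+o(1))\lambda$.
- At $b$, the gains of $C$ and $D$ tend to $5$ and $-5$. Each of $A,B,E$ gains $(1+o(1))\lambda$.

In types 3 and 4, equation (2) is solved by $L_K=v(K;P)+|K|W/5$ with $W=\theta\gamma$.

In types 5–10, every realised moving move leads to a lower type, so we can solve (2) one state at a time. At $\rho=\gamma=0$ the tabulated values solve it, by Step 1.

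This system is also non-singular at $\rho=0$. To see this, let $u\in\mathbb R^N$ be the vector of per-head block values. The homogeneous system reads $\sum_{y\ne x}p_{xy}\Pi_yu=0$. Here $\Pi_y$ is the identity for a termination. For a merge, it averages over the new block and fixes the other coordinates. These maps are orthogonal projections, so taking the inner product with $u$ gives $\Pi_yu=0$ for every realised move. In each type, either a termination is realised or every block is left out of some realised merge. Hence $u=0$.

By induction on the type, (2) has a solution near $(\delta,\gamma)=(1,0)$ that converges to the table. The limit does not depend on $\zeta$. Fix $\zeta$ so small that, in types 5, 6, 7, 9 and 10, all expected gains are below $1/4$ in the limit.

**Step 3: the axioms.** Gains below are limit gains unless they involve $\lambda$. The gain from merge-all tends to zero.

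*Types 3 and 4.* Every termination raises the value of the block that does not move. In type 3, a singleton has at least $-8$ at the target. In type 4, the block $CE$ has at least $-12$ at the target, or $ABD$ has $16$. So the terminating block loses in total. Merge-all is therefore the only improving move, and it lies in $\mathcal C(x)$.

*Types 5, 6 and 9.* No termination is improving. The terminating block falls from $16$ to at most $8$ in type 5, from $1$ to $-1$ in type 6, and from $3$ to at most $0$ in type 9. The three realised merges give their relevant players at least $1/4$ each. So they are profitable and undominated, and they dominate merge-all.

*Type 8.* Put $T=CDE$. By (3), the realised move raises $L_T$ by $\lambda(L_T(x)+8)>0$. There are four cases.

- If $T$ contains no pair, the realised move is its only termination, and its members gain equally.
- If $CD\in x$, the realised move leads to $b$ with equal gains. It dominates the other termination in $T$, because $C,D,E$ all prefer $b$ to $a$.
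- If $CE\in x$, the realised move leads to $\{AB,CE\}$ with equal gains. The other termination in $T$ lowers $\ell_D$ from $7$ to $6$.
- If $DE\in x$, put $b'=\{AB,DE\}$. This is a rotation of $b$ whose successor is $a$. We have $L_T(a)-L_T(x)=(6+o(1))\lambda$ and $L_T(a)-L_T(b')=(3+o(1))\lambda$. By (1) and Step 2, each of $C,D,E$ therefore ranks $a$ above $b'$ and $b'$ above $x$. The realised move to $a$ dominates the move to $b'$.

In every case the realised move lies in $\mathcal C(x)$, and *the merge from $x\setminus\{T\}$ to $x$ is not improving*.

Terminating $AB$ lowers $L_{AB}$ to $-3$. Finally, $\ell_A-\ell_B$ is $3$ at $x$, by (1) and type 9, and is $0$ or $10$ at the successor. The total $L_{AB}$ is unchanged in the limit. So $A$ or $B$ has expected gain at least $6/5$, and merge-all is unprofitable.

*Type 7.* The realised moves give their relevant players $2$, $2/3$ and $4$. They are profitable. Since $4>2$, the termination does not dominate the merge into $ABCE$. Terminating $AB$ and forming $CDE$ are not improving, and merge-all is dominated. So the three realised moves are exactly the moving moves in $\mathcal C(x)$.

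*Type 10.* The seven realised merges give their relevant players at least $1$. They are undominated: forming $ABD$ gives $5$, more than any pair inside it, and the termination is not improving. Each merge of four players gives at most $9/4$ and is dominated by forming $ACE$ or $BCE$. Merge-all is dominated as well.

*Type 1.* Player $A$ has expected gain $4$. Her gains from the moves involving $AB$ are:

- $-1$ from termination;
- $5/3$ or $8/3$ from forming a triple;
- $5/4$ or $15/4$ from forming a block of four;
- $0$ from merge-all.

All of these moves are therefore unprofitable. Among the other moves, forming $DE$ reverses a realised move, and forming $CE$ lowers $L_{CE}$ from $-8$ to $-12$. Forming $CDE$ is not improving, by type 8. So $\mathcal C(a)$ consists of the move to $b$ and the stay of $B$. Four players favour the first, and $B$ favours the second.

*Type 2.* Player $C$ has expected gain $4$, and no move involving $CD$ gives her more than $5/4$. Forming $ABE$ is not improving, by type 8. So $\mathcal C(b)$ consists of the termination of $AB$ and the stay of $D$. Four players favour the first, and $D$ favours the second.

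*Type 0.* Expected gains are zero, and each side of the pentagon gains $1$ per head by forming. So these five moves lie in $\mathcal C(\emptyset)$. Each player obtains $6$ if the side opposite her forms, and at most $16/3$ from any other move. The five realised moves are therefore exactly the favourites, one for each player.

Only finitely many strict inequalities were used. They hold for a fixed small $\gamma$ and all $\delta$ near one, which proves (a) and (c). Finally,
$$(1-\delta)\pi_A(a)=\ell_A(a)-\delta\ell_A^+(a)\to-4.\qquad∎$$

### 5.2 Games close to pure bargaining

In the *pure bargaining game* $v^\circ$ only the grand coalition earns anything. We normalise $v^\circ(N;\{N\})=30n$. By Theorem 4.1, every equilibrium of this game arrives.

**Theorem 5.2.** *Let $n\ge11$ and $\varepsilon>0$. There are a game $v$ with $\|v-v^\circ\|<\varepsilon$ and $\delta_0<1$ such that the following hold.*

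*(a) Under myopic sharing, every equilibrium arrives, for every $\delta$.*

*(b) Under far-sighted sharing, for every $\delta\in(\delta_0,1)$, some equilibrium has a closed class of four non-grand states, each passing to the next with probability $4/5$. Started at $\emptyset$, the process enters this class with probability at least $1-\varepsilon$.*

*Proof.* Myopic payoffs are linear in $v$. At $v^\circ$ they equal $30$ at grand states and $0$ elsewhere. So for $v$ near $v^\circ$, every player earns more at every grand state than at every other state. Part (a) follows from the result of [H] stated in Section 1.1. We now construct $v$, arbitrarily near $v^\circ$, so that (b) holds.

**Step 1: the states.** Name eleven of the players $1,2,3,A,B,C,D,G,H,I,J$. Put $T=\{1,2,3\}$ and
$$e_1=\emptyset,\quad e_2=\{AB\},\quad e_3=\{AB,CD\},\quad e_4=\{CD\},$$
$$o=\{GH,IJ\},\quad \alpha=\{GH\},\quad \beta=\{IJ\}.$$
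Grand states are absorbing. The other states fall into four groups.

- An *active* state is the union of some $e_k$, one of $o,\alpha,\beta$, and at most one pair inside $T$.
- The *cycle* states are $x_k=e_k\cup o\cup\{T\}$, with indices modulo $4$.
- The *entry* states are $z_0=\emptyset$, $z_1=\{T\}$ and $z_2=\{T,GH\}$. We put $z_3=x_1$.
- All remaining states are *idle*.

**Step 2: unequal evaluations at the active states.** At active states we put $p_{xy}=\rho\,r_{xy}$ for $y\ne x$, with *rates* $r_{xy}$ independent of $\delta$. Then (2) does not involve $\delta$.

The table describes the active states for odd $k$. A state is named by its pair inside $T$, if any, and by $o$, $\alpha$ or $\beta$. The listed moves leave $e_k$ unchanged. The second column gives the per-head values of the blocks containing $1$, $2$ and $3$. Every other block has value $\omega$ per head.

| State | Values | $\omega$ | $c$ | Moves and rates |
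|---|---|---|---|---|
| $(-,o)$ | $52,10,10$ | 24 | 52 | to $(13,o)$ and $(12,o)$, 14 each |
| $(13,o)$ | $31,7,31$ | 23 | 23 | to $(13,\alpha)$, 8 |
| $(13,\alpha)$ | $32,5,32$ | 23 | 32 | to $(-,\alpha)$, 9 |
| $(-,\alpha)$ | $44,2,20$ | 22 | 2 | to $(23,\alpha)$, 14; to $(12,\alpha)$, 6 |
| $(12,\alpha)$ | $23,23,23$ | 23 | 23 | none |
| $(23,\alpha)$ | $47,11,11$ | 23 | 23 | to $(23,o)$, 12 |
| $(23,o)$ | $49,10,10$ | 23 | 10 | to $(-,o)$, 13 |

The five missing rows are obtained by exchanging $2\leftrightarrow3$ and $\alpha\leftrightarrow\beta$. For even $k$, exchange $1\leftrightarrow2$ throughout. In addition, merge-all has rate $c/(30-\omega)$ at every active state.

In each row $W=n\omega$, so merge-all gives everyone the gain $30-\omega\ge6$. For $v^\circ$, equation (2) therefore says that each block's per-head value equals $c$ plus the rate-weighted sum of its per-head gains from the listed moves.

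This holds in every row. For example, at $(-,\alpha)$ both listed moves give their relevant players zero gain, and
$$44=2+14\cdot3,\qquad 2=2,\qquad 20=2+6\cdot3,\qquad 22=2+14\cdot1+6\cdot1$$
for players $1$, $2$, $3$ and the others respectively.

Every move between active states forms or dissolves a pair. Its relevant players gain at most $2$, and they gain exactly $0$ if the move is listed. This gain can be adjusted separately for each edge, by changing the pair's value at the endpoint where it is a block.

We now make three arbitrarily small changes.

1. Adjust the pairs' values so that no such gain is zero and every listed move is improving.
2. Give a small positive rate to every unlisted improving move between active states.
3. Perturb the positive rates so that the linear system (2) on the active states is non-singular. This is possible because its determinant is a polynomial in the rates that equals $1$ at zero.

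Each active partition belongs to only one state. So we may *define* $v$ on these partitions by (2), and the resulting payoffs are arbitrarily close to zero. By non-singularity, the same moves between active states remain improving, and the values stay close to the table, for all $(r,v)$ in an open neighbourhood of this choice.

**Step 3: a provisional process.** Fix a small $\kappa>0$. Each move $x_k\to x_{k+1}$ forms or dissolves $AB$ or $CD$. On $P(x_k)$, give the members of that pair $\kappa/2$ per head and everyone else $\kappa$ per head. On all other non-grand, non-active partitions put $v=0$. We allow each of these payoffs to be perturbed by less than $\kappa/100$.

Let the moves $x_k\to x_{k+1}$ and $z_j\to z_{j+1}$ have probability $4/5$, with the remainder on staying. For now let idle states be absorbing, so that their block values are given by $v$.

Each of $T,AB,CD,GH,IJ$, and each unnamed player, is a union of blocks throughout the cycle. By (3), its value is a discounted average of its payoffs along the cycle. For $\delta$ near one this is about $3\kappa/4$ per head for $AB$ and $CD$, and about $\kappa$ per head for the rest.

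Singletons about to merge gain equally. So by (3) their values differ only by the difference of their payoffs. Together with (3), these facts determine all block values at the cycle states and, working backwards, at the entry states.

For $\delta$ near one these values lie between $\kappa/2$ and $2\kappa$ per head, and the movers' values exceed their current payoffs. By (3), all seven moves are improving. They are also undominated. Six have two relevant players. At $z_0$, a pair inside $T$ would move to an idle state of value near zero and lose.

**Step 4: the axioms at active and cycle states.** Consider an active state. A move to a non-grand, non-active state lowers the movers' total from at least about $2$ per head to at most $2\kappa$ per head. So the improving moves are exactly the realised ones.

The realised pair moves are undominated. So is merge-all, which gives at least about $6$, against at most about $2$ from any other improving move. Expected gains are $O(\rho)$, while the movers' gains are positive and independent of $\delta$. So for $\delta$ near one all realised moves are profitable, and $p_{xx}>0$.

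Now consider $x_k$. The state $x_k\setminus\{T\}$ is the active state $(-,o)$, and $L_T(x_k)$ is near zero. By (1), the evaluations of $1,2,3$ at $x_k$ are close to
$$(28,-14,-14)\ \text{ for odd }k,\qquad(-14,28,-14)\ \text{ for even }k.$$
So one member of $T$ has expected gain close to $\tfrac45\cdot42=33.6$. She would gain about $30$ from merge-all, about $24$ from terminating $T$, and about $0$ from any other merge involving $T$. All these moves are unprofitable.

Any other moving move, apart from the realised one, either reverses a move of Step 3 or leads to an idle state whose block values are below $\kappa/100$. In neither case is it improving. So the axioms hold at $x_k$. All comparisons in this step are strict.

**Step 5: the remaining states.** We first remove ties. The provisional evaluations are rational functions of $(r,1/\lambda,v)$ and are linear in $v$. At $r=0$ and $1/\lambda=0$, all block values equal $v$. There, by (1), $\ell_i(y)$ contains the payoff of $i$'s block in $P(y)$ with a positive coefficient, and otherwise involves only strictly finer partitions.

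It follows that no non-trivial linear combination of values $\ell_i(y)$, taken over states with distinct partitions, vanishes identically. To see this, consider a partition in the combination that refines none of the others.

At any state $x$, the targets of distinct moving moves have partitions different from each other and from $P(x)$. For merges this is clear. The target of a termination consists of those agreements of $x$ that lie inside one of its blocks, so its partition determines it.

Hence every comparison that decides whether a moving move is profitable or dominated at an entry or idle state is the sign of a non-zero rational function of $(r,1/\lambda,v)$. Choose $(r,v)$ in the open set of Steps 2 and 3 so that none of these finitely many functions vanishes identically in $\lambda$. The same choice can ensure this for the determinant of (2). Then, for all $\delta$ near one, the comparisons are strict and (2) is non-singular.

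Fix such a $\delta$. At each entry or idle state, give probability $\xi>0$, taken from staying, to every moving move in $\mathcal C(x)$ that is not yet realised. As $\xi\to0$, the solution of (2) tends to the provisional one. So for small $\xi$ all the strict comparisons survive, including those of Step 4.

At every non-grand state we now have $p_{xx}>0$, and the realised moving moves are exactly those in $\mathcal C(x)$. By Lemma 3.1 we have an equilibrium. The cycle is still closed, and the probability of entering it from $\emptyset$ tends to one as $\xi\to0$. ∎

## 6 Discussion

**The choice of sharing rule.** Far-sighted sharing is not uniformly better than myopic sharing. In the games of Theorem 5.2, myopic sharing guarantees arrival, while far-sighted sharing admits an equilibrium that loses almost the whole surplus. No condition on $v$ that holds throughout a neighbourhood of pure bargaining can guarantee far-sighted arrival for all $n$ and all large $\delta$.

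**The size of transfers.** When hitting times within a cycle are bounded, [H, Proposition 7.6] shows that cycling requires transfers of order at least $1/(1-\delta)$. Proposition 3.3 gives the matching upper bound, and Theorem 5.1 shows that this order is attained.

**Open problems.** Both counterexamples exhibit one equilibrium in the sense of (E1)–(E3). We do not claim that every equilibrium of these games fails to arrive.

1. In Theorem 5.1, the probability rule of Heitzig and Kornek (2018) holds at every state reachable from $\emptyset$. Can it be made to hold at all states?
2. In Theorem 5.2, some probabilities off the cycle vanish as $\delta\to1$. Can they all be bounded below, and can eleven players be reduced to five?

## References

Abreu, D., Pearce, D., Stacchetti, E. (1990). Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica* 58, 1041–1063.

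Gomes, A., Jehiel, P. (2005). Dynamic processes of social and economic interactions: on the persistence of inefficiencies. *Journal of Political Economy* 113, 626–667.

Heitzig, J. (2026). Does the grand coalition form? Persistence, arrival, and the role of the sharing rule in a dynamic process of nested binding agreements. arXiv:2608.17766.

Heitzig, J., Kornek, U. (2018). Bottom-up linking of carbon markets under far-sighted cap coordination and reversibility. *Nature Climate Change* 8, 204–209.

Hyndman, K., Ray, D. (2007). Coalition formation with binding agreements. *Review of Economic Studies* 74, 1125–1147.

Konishi, H., Ray, D. (2003). Coalition formation as a dynamic process. *Journal of Economic Theory* 110, 1–41.

Okada, A. (2000). The efficiency principle in non-cooperative coalitional bargaining. *Japanese Economic Review* 51, 34–50.

Seidmann, D., Winter, E. (1998). A theory of gradual coalition formation. *Review of Economic Studies* 65, 793–815.
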